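# On Log-Convex Information Closures of Exponential Families: Transfinite Counterexamples

Claude

*Autonomous unpublished manuscript*

***Abstract*— Starting from a full exponential family, take the reverse information closure and the log-convex hull alternately. For a certain family on $\mathbb{R}^8$, the closure formed at every countable stage is neither reverse information-closed nor log-convex, and the smallest superset with both properties is not Borel. For a family on $\mathbb{R}^4$, both defects recur at every finite stage. In dimension at most three, two rounds always remove them.**

***Index Terms*— Convex core, exponential family, information closure, log-convex hull, transfinite iteration.**

## I. Introduction

Two properties of a family $\mathcal S$ of probability measures (PMs) recur in the theory of reverse information projections and generalized maximum likelihood estimates [2]. The family is *rI-closed* if it equals its *rI*-closure $cl_{rI}(\mathcal S)$, the set of PMs $P$ with $\inf_{Q\in\mathcal S}D(P\|Q)=0$. It is *log-convex* if, along with any two members that have densities $p,q$ and are not mutually singular, it contains their *log-convex combinations*, the PMs with densities proportional to $p^\beta q^{1-\beta}$, $0<\beta<1$. We write $lc(\mathcal S)$ for the smallest log-convex family containing $\mathcal S$.

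Csiszár and Matúš [3] found an exponential family on $\mathbb{R}^3$ whose *rI*-closure lacks both properties, and proved that on $\mathbb{R}^2$ the *rI*-closure always has both. In [4] they characterized the variation closure and the *rI*-closure of an arbitrary exponential family. The example of [3] is easily repaired: by Proposition 1 and Remark 2 there, the log-convex hull of its *rI*-closure is *rI*-closed. This suggests defining, for an exponential family $\mathcal E$,

$$\mathcal S_0=\mathcal E,\qquad \mathcal S_{\alpha+1}=lc\bigl(cl_{rI}(\mathcal S_\alpha)\bigr), \tag{1}$$

with unions taken at limit ordinals. Let $\omega_1$ be the first uncountable ordinal. Every sequence in $\mathcal S_{\omega_1}$ lies in an earlier stage, so $\mathcal S_{\omega_1}$ is the smallest *rI*-closed and log-convex family containing $\mathcal E$.

The theorem of [3] says that $cl_{rI}(\mathcal S_0)$ may have both defects. In Section II we construct a single family on $\mathbb{R}^8$ for which $cl_{rI}(\mathcal S_\alpha)$ has both defects for *every* countable $\alpha$. Thus countably many applications of the two operations, in whatever order, never yield a family with both properties. Moreover, $\mathcal S_{\omega_1}$ is not Borel in this example. A simpler version on $\mathbb{R}^4$ has both defects for every finite $\alpha$. In Section III we prove that $\mathcal S_2$ is *rI*-closed in dimension at most three. Hence four is the least dimension in which (1) can need infinitely many rounds.

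Transfinitely iterated closures of convex sets are known in infinite-dimensional spaces, see [7], [8]. Here the parameter space is finite dimensional. From [3] we borrow the idea of locating the defects on a facet and controlling moments by curves with a logarithmic coordinate. From [4] we borrow the use of integrable directions. The polynomials that expose faces below come from the classical theory of cyclic polytopes [5].

## II. The counterexamples

For a finite nonzero Borel measure $\mu$ on $\mathbb{R}^d$, let $\Lambda_\mu(\theta)=\ln\int e^{\langle\theta,x\rangle}\mu(dx)$, and let $dom(\Lambda_\mu)$ be the set where $\Lambda_\mu$ is finite. For $\theta$ in this set, $Q_{\mu,\theta}$ denotes the PM with $\mu$-density $e^{\langle\theta,x\rangle-\Lambda_\mu(\theta)}$. These PMs form the (standard, full) exponential family $\mathcal E=\mathcal E_\mu$, and $\mathcal S_\alpha$ is given by (1).

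**Theorem 1:** (i) There is a finite measure $\mu$ on $\mathbb{R}^8$ such that $cl_{rI}(\mathcal S_\alpha)$ is neither *rI*-closed nor log-convex for any $\alpha<\omega_1$, and $\mathcal S_{\omega_1}$ is not a Borel set in the variation topology.

(ii) There is a finite measure $\mu$ on $\mathbb{R}^4$ such that $cl_{rI}(\mathcal S_\alpha)$ is neither *rI*-closed nor log-convex for any finite $\alpha$.

We first reduce (1) to an iteration on convex sets of parameters. We then describe two slowly stabilizing recursions on cones and build measures that reproduce them.

### A. Reduction to sets of parameters

Let $\nu$ be a finite measure on $\mathbb{R}^n$, not concentrated on a hyperplane, and let $K=dom(\Lambda_\nu)$. For $\theta\in K$, consider the affine space

$$A(\theta)=\{\vartheta\in\mathbb{R}^n:\ \langle\vartheta-\theta,\cdot\rangle\text{ is }Q_{\nu,\theta}\text{-integrable}\}.$$

If $\theta$ is an inner point of a segment in $K$, then $A(\theta)$ contains that segment, because $|a|\le e^a+e^{-a}$. For $Y\subseteq K$, let $\Phi(Y)$ be the set of those $\theta\in K$ for which $Q_{\nu,\theta}$ lies in the *rI*-closure of $\{Q_{\nu,\vartheta}:\vartheta\in Y\}$. The next lemma is a special case of results in [4].

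**Lemma 1:** If $Y\subseteq K$ is convex, then $\Phi(Y)=\{\theta\in K:\theta\in cl(Y\cap A(\theta))\}$.

*Proof:* By [4, Lemma 5], $D(Q_{\nu,\theta}\|Q_{\nu,\vartheta})$ is finite exactly when $\vartheta\in A(\theta)$, and then equals

$$\int\langle\theta-\vartheta,x\rangle\,Q_{\nu,\theta}(dx)-\Lambda_\nu(\theta)+\Lambda_\nu(\vartheta). \tag{2}$$

Convergence in divergence implies convergence in variation, which implies convergence of the parameters [4, Corollary 1]. This gives one inclusion. Conversely, a point $\theta\in K\cap cl(Y\cap A(\theta))$ can be approached along a segment from the relative interior of $Y\cap A(\theta)$. Along it (2) tends to zero, since $\Lambda_\nu$ is continuous on closed segments in $K$. $\square$

The convex core $cc(\mu)$ is the intersection of the convex Borel sets that carry $\mu$. For a face $F$ of it, the restriction of $\mu$ to $cl(F)$ has convex core $F$ [1], and the exponential family of this restriction is denoted by $\mathcal E^F$. The union $ext(\mathcal E)$ of the families $\mathcal E^F$ is *rI*-closed and log-convex [2, Theorem 2], so it contains every $\mathcal S_\alpha$. Comparing convex cores shows that

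$$P\in\mathcal E^F,\quad Q\in\mathcal E^{F'},\quad P\ll Q\quad\text{imply}\quad F\subseteq F'. \tag{3}$$

Suppose that $cc(\mu)\subseteq\mathbb{R}^{n+1}$ has nonempty interior and that $F$ is an $n$-dimensional face, necessarily exposed. Choose affine coordinates with $F\subseteq\mathbb{R}^n\times\{0\}$. Let $\nu$ be the restriction of $\mu$ to $cl(F)$, viewed on $\mathbb{R}^n$, and let $\Xi$ be the projection of $dom(\Lambda_\mu)$ to $\mathbb{R}^n$. Define

$$X_0=\Xi,\qquad X_{\alpha+1}=conv\,\Phi(X_\alpha), \tag{4}$$

with unions at limit ordinals. These convex sets increase with $\alpha$ and lie in $K\cap cl(\Xi)$.

**Lemma 2:** The parameter set of $cl_{rI}(\mathcal S_\alpha)\cap\mathcal E^F$ is $\Phi(X_\alpha)$ for all $\alpha$. The parameter set of $\mathcal S_\alpha\cap\mathcal E^F$ is $X_\alpha$ for $\alpha\ge1$.

*Proof:* By (3), a member of $ext(\mathcal E)$ that dominates a member of $\mathcal E^F$ belongs to $\mathcal E\cup\mathcal E^F$. Conditioning the members of $\mathcal E$ on $cl(F)$ gives the PMs $Q_{\nu,\theta}$, $\theta\in\Xi$. By [3, Lemma 3], this conditioning does not change $\inf_{Q\in\mathcal E}D(P\|Q)$ for $P\in\mathcal E^F$. The first assertion for $\alpha=0$ follows. For $\alpha\ge1$ it follows from the second, since $\Phi(\Xi)\subseteq\Phi(X_\alpha)$.

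Assume the first assertion for $\alpha$, and remove from $ext(\mathcal E)$ all $Q_{\nu,\theta}$ with $\theta\notin X_{\alpha+1}$. The remaining family contains $cl_{rI}(\mathcal S_\alpha)$, and it is log-convex. Indeed, if a combination of two of its members lies in $\mathcal E^F$, then both belong to $\mathcal E\cup\mathcal E^F$. The combination is then also that of their conditionings on $cl(F)$, whose parameters lie in the convex set $X_{\alpha+1}$. Hence the parameter set of $\mathcal S_{\alpha+1}\cap\mathcal E^F$ is contained in $X_{\alpha+1}$. It is convex and contains $\Phi(X_\alpha)$, so equality holds. Limit stages are immediate. $\square$

**Lemma 3:** Let $\nu$ be a finite measure on $\mathbb{R}^n$ dominating Lebesgue measure, and let $\Xi\subseteq dom(\Lambda_\nu)$ be convex and $\sigma$-compact, with $0\in\Xi$. Then $\nu$ and $\Xi$ arise as above from a finite measure $\mu$ on $\mathbb{R}^{n+1}$, with $F=\mathbb{R}^n\times\{0\}$.

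*Proof:* Write $\Xi$ as the union of compact sets $\Xi_i\ni0$, $i\ge0$. Put $h_i=i(1+\max_{\theta\in\Xi_i}\|\theta\|)$, and let $U$ be the closed convex hull of the sets $\Xi_i\times[h_i,\infty)$.

We claim that $U$ projects onto $\Xi$. A point of $U$ is a limit of convex combinations of $n+2$ points $(\theta,h)$ from these sets. Pass to a subsequence such that the weights converge and, in each of the $n+2$ terms, either $i$ is constant and $\theta$ converges in $\Xi_i$, or $i\to\infty$. A term of the second kind with weight $\lambda$ satisfies $\lambda(1+\|\theta\|)\le\lambda h/i\to0$, because the heights are nonnegative and their weighted sum is bounded. So the limit projects to a convex combination of points of $\Xi$, proving the claim.

The set $U$ is the epigraph of a nonnegative lower semicontinuous convex function, which is the supremum of countably many affine functions $f_j$, $j\ge1$. Let $\mu_j$ be the image of $e^{rf_j(0)}r^{-2}dr$, $r>1$, under $r\mapsto(r\nabla f_j,-r)$. The Laplace transform of $\sum_j2^{-j}\mu_j$ at $(\theta,h)$ is

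$$\sum_j2^{-j}\int_1^\infty e^{r(f_j(\theta)-h)}\,r^{-2}\,dr,$$

which is finite exactly on $U$. Let $\mu$ be the sum of this measure and $\nu$, the latter placed on $\mathbb{R}^n\times\{0\}$. Then $dom(\Lambda_\mu)=U\ni0$, so $\mu$ is finite. A convex set carrying $\mu$ contains $\mathbb{R}^n\times\{0\}$ and points with arbitrarily negative last coordinate. Hence $cc(\mu)=\mathbb{R}^n\times(-\infty,0]$. $\square$

### B. Two recursions on cones

Let $\mathbb{N}=\{0,1,2,\dots\}$. A *cone* will be a closed convex cone in the nonnegative orthant of $\mathbb{R}^k$, where $k\le2$. Finite sums of cones are cones.

Each of the two systems below has integers $m,l,k$ and a compact set $\Omega\subseteq\mathbb{R}^l$ containing $0$. It assigns to every $t\in\mathbb{N}$ a finite set $\sigma(t)\ni t$ and a cone $R_t$. Certain subsets $\rho$ of $\mathbb{N}$ are called *cells* and are given cones $H_\rho(s)$, $s\in\Omega$.

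*The chain.* Here $(m,l,k)=(2,0,1)$ and $\Omega=\mathbb{R}^0=\{0\}$. Let $\sigma(0)=\{0\}$ and $\sigma(t)=\{t-1,t\}$ for $t\ge1$. The cells are the singletons and the sets $\sigma(t)$. All $R_t$ equal $[0,\infty)$ and all $H_\rho$ equal $\{0\}$.

*The loop.* Here $(m,l,k)=(4,1,2)$ and $\Omega$ is the Cantor set. For $s=\sum_{j\ge0}2\varepsilon_j3^{-j-1}$ with $\varepsilon_j\in\{0,1\}$, put $J(s)=\{j:\varepsilon_j=1\}$.

Assign an interval to each finite word $w$ over $\mathbb{N}$ as follows. Start with $I_\emptyset=[0,1)$. Split $I_w$, from left to right, into half-open intervals $I_{w0},I_{w1},\dots$ of relative lengths $\frac12,\frac14,\dots$. Enumerate the words as $w_0,w_1,\dots$ and write $I_{w_j}=[a_j,b_j)$. With $V[a,b]$ denoting the cone spanned by $(1,a)$ and $(1,b)$, set for $j\in\mathbb{N}$

| $t$ | $\sigma(t)$ | $R_t$ |
|---|---|---|
| $4j$ | $\{4j,\,4j+1,\,4j+2\}$ | $V[0,1]$ |
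| $4j+1$ | $\{4j+1,\,4j+4\}$ | $V[0,1]$ |
| $4j+2$ | $\{4j+2,\,4j+3\}$ | $V[b_j,b_j]$ |
| $4j+3$ | $\{4j+3,\,0\}$ | $V[a_j,a_j]$ |

The cells are the singletons, the sets $\sigma(t)$, and the pairs $\pi_j=\{4j+1,4j+2\}$. Let $H_\rho(s)=\{0\}\times[0,\infty)$ if $\rho=\sigma(4j+2)$ with $j\in J(s)$, and $H_\rho(s)=\{0\}$ otherwise. Note that $\sigma(4j+2)$ is contained in no other cell.

In both systems, let $\Gamma_0^0$ be the nonnegative first coordinate axis, and let $\Gamma_t^0=\{0\}$ for $t>0$. Suppressing the dependence on $s$, define

$$W_\rho^\alpha=H_\rho+\sum_{t\in\rho}\Gamma_t^\alpha,\qquad \Gamma_t^{\alpha+1}=\Gamma_t^\alpha+\bigl(R_t\cap W_{\sigma(t)}^\alpha\bigr). \tag{5}$$

At a limit ordinal, $\Gamma_t^\alpha$ is the closure of the union of its predecessors. Always $\Gamma_t^\alpha\subseteq R_t$. We say that the system *moves at* $\alpha$ if $\Gamma_t^{\alpha+1}(s)\ne\Gamma_t^\alpha(s)$ for some $t$ and $s$.

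The chain moves at every finite $\alpha$, since $\Gamma_t^\alpha$ equals $[0,\infty)$ for $t\le\alpha$ and $\{0\}$ for $t>\alpha$. In the loop, each $j\in J(s)$ acts as a rule: once $\Gamma_0$ reaches slope $a_j$, it later reaches slope $b_j$.

**Lemma 4:** For the loop, the set

$$B=\{s\in\Omega:\ (1,1)\in\Gamma_0^\alpha(s)\text{ for some }\alpha<\omega_1\}$$

is not Borel, and the system moves at every $\alpha<\omega_1$.

*Proof:* We first show that $s\in B$ if and only if the intervals $[a_j,b_j)$, $j\in J(s)$, cover $[0,1)$.

Suppose they cover. An increasing transfinite sequence of closed planar sets grows only countably many times. So for this $s$ there is $\alpha<\omega_1$ with $R_t\cap W^\alpha_{\sigma(t)}\subseteq\Gamma_t^\alpha$ for all $t$. Write $\Gamma_0^\alpha=V[0,x]$. If $x<1$, choose $j\in J(s)$ with $a_j\le x<b_j$. Then $(1,a_j)\in\Gamma^\alpha_{4j+3}$, and therefore

$$(1,b_j)=(1,a_j)+(0,b_j-a_j)\in\Gamma^\alpha_{4j+2}.$$

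It follows successively that $(1,b_j)\in\Gamma_t^\alpha$ for $t=4j,\,4j-3,\,4j-4,\dots,1,0$. This contradicts $b_j>x$. Hence $x=1$ and $s\in B$.

Suppose instead that $x\in[0,1)$ is not covered. We show by induction that all $\Gamma_t^\alpha$ lie in $V[0,x]$, so that $s\notin B$. Only the successor step for $t=4j+2$ with $j\in J(s)$ needs attention. If $b_j\le x$, then $R_t\subseteq V[0,x]$. Otherwise $x<a_j<b_j$, and the induction hypothesis gives $\Gamma_{4j+2}^\alpha=\Gamma^\alpha_{4j+3}=\{0\}$. Then $W^\alpha_{\sigma(t)}$ is the vertical ray, which meets $R_t$ only at $0$.

Next, the words $w$ whose intervals contain a given point of $[0,1)$ are the initial segments of an infinite sequence. Every infinite sequence arises in this way, because $cl(I_{wi})\subseteq I_w$. To a tree $T$ of words assign the point $s$ with $J(s)=\{j:w_j\notin T\}$. This map is continuous for the product topology on trees, and $s\in B$ exactly when $T$ has no infinite branch. The trees on $\mathbb{N}$ with an infinite branch form a complete analytic, hence non-Borel, set [6, Theorem 27.1]. Thus $B$ is not Borel.

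Finally, a planar cone is described by a closed, possibly empty, interval of angles. The operations in (5), and those at countable limit stages, act on the endpoints by comparisons and countable infima and suprema. By induction, $\{s:(1,1)\in\Gamma_0^\alpha(s)\}$ is Borel for each $\alpha<\omega_1$. If the system did not move at some such $\alpha$, it would be constant from then on, and this Borel set would equal $B$. $\square$

### C. The measures

Fix either system and put $n=m+l+k$, so $n=3$ for the chain and $n=7$ for the loop. Points of $\mathbb{R}^n$ are written $\theta=(u,z)$, with $u=(y,s)\in\mathbb{R}^m\times\mathbb{R}^l$ and $z\in\mathbb{R}^k$. When $l=0$, terms involving the factor $\mathbb{R}^l$ are zero. For $t\in\mathbb{N}$, $s\in\mathbb{R}^l$ and finite $\sigma\subset\mathbb{N}$, let

$$v_t(s)=(t,\dots,t^{m-1},\,t^m+s^2,\;s),\qquad [\sigma]_s=conv\{v_t(s):t\in\sigma\}.$$

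We call the points $v_t(s)$ *vertices*. Let $C$ be the product of their closed convex hull with $\mathbb{R}^k$. For a polynomial $p(x)=\sum_{i=0}^m p_ix^i$, put $p[y]=p_0+\sum_{i=1}^m p_iy_i$, and let $\nabla p$ be the gradient of $\theta\mapsto p[y]$.

The *marked pairs* are the pairs $(\sigma(t),t)$ and, for the loop, also the pairs $(\sigma(t)\cup\pi_j,\,t)$ with $t\in\pi_j$. Thus each $t$ marks at most two sets, and each of them contains $\sigma(t)$.

For every cell or marked set $\sigma$, fix a monic polynomial $p_\sigma$ of degree $m$ that vanishes on $\sigma$ and is at least $1$ on $\mathbb{N}\setminus\sigma$. For the chain, use $(x-i)^2$ or $(x-i)(x-i-1)$. For the loop, use $(x-i)^4$, $(x-i)^2(x-i')^2$ or $(x-i)(x-i-1)(x-i')^2$. The last form suffices for triples, because each triple concerned contains some $\pi_j$.

**Lemma 5:** For such $\sigma$ and $s\in\mathbb{R}^l$, the affine function

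$$\ell_{\sigma,s}(y,s',z)=p_\sigma[y]-2ss'+s^2$$

is nonnegative on $C$, and its zero set in $C$ is $[\sigma]_s\times\mathbb{R}^k$.

*Proof:* The function $\ell=\ell_{\sigma,s}$ does not depend on $z$, and its value at $v_t(s')$ is $p_\sigma(t)+(s'-s)^2$. With constants depending only on $\sigma$ and $s$, the distance from $v_t(s')$ to $v_t(s)$ is $O(|s'-s|+|s'-s|^2)$, and the distance from $v_t(s)$ to $[\sigma]_s$ is $O(p_\sigma(t))$. So for some constant $b$, all vertices $u$ satisfy

$$\ell(u)\ge0,\qquad dist(u,[\sigma]_s)\le b\bigl(\ell(u)+\sqrt{\ell(u)}\bigr).$$

These inequalities define a closed convex set, so they hold throughout $C$. Since $\ell$ vanishes on $[\sigma]_s$, the assertion follows. $\square$

List as $(\sigma_i,c_i,\kappa_i)$, $i\ge1$, the following triples, in which $c_i$ is an affine function of $\theta$.

1. For each marked pair $(\sigma,t)$, take $(\sigma,\ \eta\,q[y],\ 2)$. Here $q$ is the polynomial of degree less than $|\sigma|$ that equals $1$ at $t$ and $0$ on $\sigma\setminus\{t\}$.
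2. For each $t$, take $(\{t\},\ \eta(1-z_1),\ 0)$.
3. For each $t$, describe $R_t$ by finitely many homogeneous linear inequalities $g(z)\le0$. For each of them take $(\{t\},\ \eta\,g(z),\ 2)$.

In each triple, $\eta\in(0,1)$ is chosen so that all coefficients of $c_i$, including the constant term, have modulus at most $1$.

Let $\xi$ have the standard Gaussian distribution on the coordinate subspace $\mathbb{R}^l$ of $\mathbb{R}^n$. Let $\nu_i$ be the image of the product of

$$e^{-rp_{\sigma_i}(0)}\,r^{c_i(0)-2}(\ln r)^{-\kappa_i}\,dr,\qquad r>e,$$

and the distribution of $\xi$ under the map

$$(r,\xi)\mapsto-r\nabla p_{\sigma_i}+(\ln r)\nabla c_i+\sqrt{2r}\,\xi .$$

With $\nu_0$ the standard Gaussian PM on $\mathbb{R}^n$, define

$$\nu=\nu_0+\sum_{i\ge1}\frac{2^{-i}}{1+\|\nabla p_{\sigma_i}\|}\,\nu_i. \tag{6}$$

From now on $K$ and $A(\theta)$ refer to this $\nu$. Its finiteness is the case $\theta=(v_0(0),0)=0$ of part (a) below. Put $G_t=\{z\in R_t:z_1>1\}$.

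**Lemma 6:** Let $\theta=(u,z)$ with $u\in[\rho]_s$ for a cell $\rho$.

(a) If $u$ is not a vertex, or if $u=v_t(s)$ and $z\in R_t$, then $\theta\in K$.

(b) If $u=v_t(s)$ and $z\in G_t$, then $A(\theta)\cap C=[\sigma(t)]_s\times\mathbb{R}^k$.

(c) If $u=v_t(s)$, $z\notin G_t$ and $\theta\in K$, then $A(\theta)\cap C\subseteq\{u\}\times\mathbb{R}^k$.

(d) If $u$ is not a vertex, then $A(\theta)\cap C\subseteq[\rho]_s\times\mathbb{R}^k$.

*Proof:* Write $u$ as a convex combination $\sum_t\lambda_tv_t(s)$, with $\lambda_t=0$ for $t\notin\rho$. Put $\ell_i=\ell_{\sigma_i,s}$ and

$$\delta_i=\ell_i(\theta)=\sum_t\lambda_t\,p_{\sigma_i}(t).$$

If the support of $\lambda$ lies in $\sigma_i$, then $\delta_i=0$. Otherwise $\delta_i$ is at least the smallest positive $\lambda_t$. Completing the square in $\xi$ shows that $e^{\langle\theta,x\rangle}\nu_i(dx)$ is the image of the product of

$$e^{-r\delta_i}\,r^{c_i(\theta)-2}(\ln r)^{-\kappa_i}\,dr,\qquad r>e, \tag{7}$$

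and the standard Gaussian distribution of $\xi$ under the map

$$x=-r\nabla\ell_i+(\ln r)\nabla c_i+\sqrt{2r}\,\xi. \tag{8}$$

Call $i$ *critical* if the function $r$ is not integrable with respect to (7). This means that $\delta_i=0$ and either $c_i(\theta)>0$ or $c_i(\theta)=\kappa_i=0$. For a triple of type 1 with $\delta_i=0$ we have $c_i(\theta)=\eta\lambda_t$, because $q$ has degree less than $m$. So the critical triples are exactly:

- those of type 1 for which $\sigma$ contains the support of $\lambda$ and $\lambda_t>0$;
- those of type 2 with $u=v_t(s)$ and $z_1\le1$;
- those of type 3 with $u=v_t(s)$ and $g(z)>0$.

There are finitely many of them.

For noncritical $i$, the integrals of $r$ with respect to (7) are bounded uniformly in $i$. When $\delta_i>0$, this holds because these $\delta_i$ are bounded away from zero and $|c_i(\theta)|\le1+\|\theta\|_1$. When $\delta_i=0$ and $\kappa_i=2$, the integral is at most $1$. At most one index remains. By (8) and the weights in (6), the noncritical terms and $\nu_0$ together contribute a finite amount to $\int(1+\|x\|)e^{\langle\theta,x\rangle}\nu(dx)$. Thus only the critical terms affect whether $\theta\in K$ and which linear functions are $Q_{\nu,\theta}$-integrable.

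In case (a), every critical $i$ has $c_i(\theta)<1$, so the measure (7) is finite. This proves (a).

Now let $\theta\in K$, $\theta+\tau\in A(\theta)$, and let $i$ be critical. Integrating out $\xi$ in (8) shows that $-r\langle\tau,\nabla\ell_i\rangle+(\ln r)\langle\tau,\nabla c_i\rangle$ is integrable with respect to (7). Since $r$ is not, $\langle\tau,\nabla\ell_i\rangle=0$. Hence $\ell_i$ vanishes on $A(\theta)$, and Lemma 5 gives

$$A(\theta)\cap C\subseteq[\sigma_i]_s\times\mathbb{R}^k\qquad\text{for every critical } i. \tag{9}$$

This proves (c) and the inclusion $\subseteq$ in (b). It also proves (d) when $\rho=\sigma(t)$ and $\lambda_t>0$. In the remaining case of (d), the support of $\lambda$ is some $\pi_j\subseteq\rho$. Then (9) applies to both $\pi_j\cup\{4j+3\}$ and $\pi_j\cup\{4j+4\}$. The corresponding triangles intersect in $[\pi_j]_s$, since the four vertices involved are affinely independent.

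In case (b), every critical triple is of type 1 with mark $t$, so $\sigma_i\supseteq\sigma(t)$. A vector $\tau$ parallel to $[\sigma(t)]_s\times\mathbb{R}^k$ is therefore orthogonal to $\nabla\ell_i$ and to $\xi$. By (8), $\langle\tau,x\rangle$ is a multiple of $\ln r$, which is integrable with respect to (7) because $c_i(\theta)<1$. This gives the inclusion $\supseteq$. $\square$

Let $u_\rho(s)$ be the barycenter of $[\rho]_s$. Define $\Xi$ as the convex hull of the sets

$$\{v_t(s)\}\times\Gamma_t^0\qquad\text{and}\qquad\{u_\rho(s)\}\times H_\rho(s), \tag{10}$$

where $s\in\Omega$, $t\in\mathbb{N}$, and $\rho$ runs over the cells. It is $\sigma$-compact, since $\Omega$ and the sets $\{s:j\in J(s)\}$ are compact. Also $0\in\Xi\subseteq K\cap C$, by Lemma 6(a). Let $\mu$ be the measure on $\mathbb{R}^{n+1}$ supplied by Lemma 3, and define $X_\alpha$ by (4).

**Proposition 1:** For every ordinal $\alpha$, every $s\in\Omega$ and every cell $\rho$,

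$$cl\bigl(X_\alpha\cap([\rho]_s\times\mathbb{R}^k)\bigr)=[\rho]_s\times W^\alpha_\rho(s). \tag{11}$$

For every $t$, the fiber $Z=\{z:(v_t(s),z)\in\Phi(X_\alpha)\}$ satisfies

$$Z\cap G_t=W^\alpha_{\sigma(t)}(s)\cap G_t,\qquad Z\setminus G_t\subseteq\Gamma_t^\alpha(s). \tag{12}$$

*Proof:* All $X_\alpha$ lie in $C$. Hence, by Lemma 1 and Lemma 6(a)–(c), the equalities (11) for a given $\alpha$ imply (12) for that $\alpha$. We prove (11) by induction.

Put $C_\rho=[\rho]_s\times\mathbb{R}^k$. By Lemma 5 this is a face of $C$, so $conv(Y)\cap C_\rho=conv(Y\cap C_\rho)$ for $Y\subseteq C$. We also use that a closed convex set containing a half-line contains the parallel half-line from each of its points.

Among the sets (10), those meeting $C_\rho$ are contained in it. They have the given $s$ and come from the elements of $\rho$ and the cells within $\rho$. A cell properly contained in $\rho$ has zero cone $H$. The closed convex hull of these sets is therefore $[\rho]_s\times W_\rho^0$, which is (11) for $\alpha=0$.

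Assume (11) for $\alpha$. The closure of $X_{\alpha+1}\cap C_\rho$ is the closed convex hull $M$ of $\Phi(X_\alpha)\cap C_\rho$. Let $(u,z)$ belong to the latter intersection. If $u$ is not a vertex, Lemmas 1 and 6(d) give $z\in W_\rho^\alpha$. If $u=v_t(s)$, then $t\in\rho$, and (12) gives $z\in\Gamma_t^{\alpha+1}$. Thus $M\subseteq[\rho]_s\times W_\rho^{\alpha+1}$.

Conversely, $M$ contains $[\rho]_s\times W^\alpha_\rho$. For $t\in\rho$, a nonzero $z\in R_t\cap W^\alpha_{\sigma(t)}$ has $z_1>0$, so its large multiples lie in $G_t$. By (12), $M$ contains a half-line with direction $(0,z)$. Now (5) gives $M\supseteq[\rho]_s\times W_\rho^{\alpha+1}$.

At a limit ordinal, each side of (11) is the closure of the union of its predecessors. $\square$

*Proof of Theorem 1:* Suppose the system moves at $\alpha$. Then for some $s$ and $t$ there is a vector

$$z\in\bigl(R_t\cap W_{\sigma(t)}^\alpha\bigr)\setminus\Gamma_t^\alpha\qquad\text{with }z_1=1.$$

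The points $\theta_a=(v_t(s),az)$, $a\ge0$, lie in $K$ by Lemma 6(a). Put $P_a=Q_{\nu,\theta_a}$. We have $\theta_0\in\Xi$. By (12), $\theta_a\in\Phi(X_\alpha)$ for $a>1$, while $\theta_1\notin\Phi(X_\alpha)$. By Lemma 2, $cl_{rI}(\mathcal S_\alpha)$ contains $P_0$ and all $P_a$ with $a>1$, but not $P_1$.

However, $P_1$ is a log-convex combination of $P_0$ and $P_2$. Also, $A(\theta_1)$ contains all $\theta_a$, so (2) gives $D(P_1\|P_a)\to0$ as $a\downarrow1$. Hence $cl_{rI}(\mathcal S_\alpha)$ is neither log-convex nor *rI*-closed. For the chain this proves (ii). For the loop it proves the first assertion of (i), by Lemma 4.

For the second assertion, put $\theta(s)=(v_0(s),(2,2))$, $s\in\Omega$. Since $(2,2)\in G_0$, relations (11) and (12) show that $\theta(s)\in X_{\omega_1}$ exactly when $s\in B$. Thus $B$ is the preimage of $\mathcal S_{\omega_1}$ under $s\mapsto Q_{\nu,\theta(s)}$. This map is Borel for the variation topology: the densities lie in the separable space $L^1(\nu)$, and their distance from any fixed element is a Borel function of $s$ by Fubini's theorem. As $B$ is not Borel, neither is $\mathcal S_{\omega_1}$. $\square$

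*Remark 1:* Given $\alpha<\omega_1$, choose $s$ for which the loop moves at $\alpha$, and hence at all earlier stages. Freeze the cones $H_\rho(s)$ and carry out the construction with $l=0$. This gives a family on $\mathbb{R}^7$, depending on $\alpha$, in which both defects occur at every stage up to $\alpha$.

## III. Additional results

We now show that the dimension in Theorem 1(ii) cannot be lowered. Write $cl_v$ for closure in variation distance. By Pinsker's inequality, a variation closed family is *rI*-closed. The variation closure of a log-convex family is log-convex, because Hölder's inequality gives, for probability densities,

$$\|p^\beta q^{1-\beta}-\tilde p^{\,\beta}\tilde q^{\,1-\beta}\|_1\le\|p-\tilde p\|_1^\beta+\|q-\tilde q\|_1^{1-\beta}.$$

In particular, $\mathcal S_{\omega_1}\subseteq cl_v(\mathcal E)$. We also use the consequence of [4, Theorem 3] that every PM in $cl_v(\mathcal E)$ with a mean belongs to $cl_{rI}(\mathcal E)$.

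**Lemma 7:** For any exponential family $\mathcal E=\mathcal E_\mu$ and any face $F$ of $cc(\mu)$ of dimension at most one, $\mathcal S_{\omega_1}\cap\mathcal E^F\subseteq cl_{rI}(\mathcal E)$.

*Proof:* Let $P\in\mathcal S_{\omega_1}\cap\mathcal E^F$. By the preceding facts, we may assume that $P$ has no mean. Then $F$ is one-dimensional, and $P$ corresponds to an endpoint of the parameter interval of $\mathcal E^F$. Moreover, $D(P\|P')=\infty$ for every other $P'\in\mathcal E^F$. Put

$$\mathcal P=\{Q\in ext(\mathcal E):\ Q(cl(F))>0,\ \ Q(\cdot\,|\,cl(F))=P\}.$$

If $Q'\in ext(\mathcal E)$ dominates a member of $\mathcal P$, then $Q'(\cdot\,|\,cl(F))\in\mathcal E^F$ by (3). This has two consequences.

First, if $Q\in\mathcal P$, $Q'\in ext(\mathcal E)$ and $D(Q\|Q')<\infty$, then $Q'\in\mathcal P$. Indeed, the chain rule gives

$$Q(cl(F))\;D\bigl(P\,\|\,Q'(\cdot\,|\,cl(F))\bigr)\le D(Q\|Q').$$

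Second, if a log-convex combination of two members of $ext(\mathcal E)$ lies in $\mathcal P$, then both members do. Indeed, $P$ is a log-convex combination of their conditionings, and its parameter is an endpoint.

The family $\mathcal E\cap\mathcal P$ is log-convex. It follows that

$$\bigl(ext(\mathcal E)\setminus\mathcal P\bigr)\cup\bigl(ext(\mathcal E)\cap cl_v(\mathcal E\cap\mathcal P)\bigr)$$

is *rI*-closed and log-convex. It contains $\mathcal E$, hence $\mathcal S_{\omega_1}$, hence $P$. So $P$ is the variation limit of some $Q_i\in\mathcal E\cap\mathcal P$, and $D(P\|Q_i)=-\ln Q_i(cl(F))\to0$. $\square$

**Theorem 2:** For every exponential family $\mathcal E_\mu$ on $\mathbb{R}^d$ with $d\le3$, the family $\mathcal S_2$ is *rI*-closed and log-convex.

*Proof:* Log-convexity holds by (1). If $cc(\mu)$ has dimension at most two, then $cl_{rI}(\mathcal E)$ already has both properties [3, Theorem 2]. So let $cc(\mu)$ be three-dimensional. We show that $cl_{rI}(\mathcal S_2)\cap\mathcal E^F\subseteq\mathcal S_2$ for each face $F$. This is trivial for $F=cc(\mu)$ and follows from Lemma 7 if $\dim F\le1$. If $\dim F=2$, Lemma 2 reduces it to the planar inclusion $\Phi(X_2)\subseteq X_2$.

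By Lemma 1, a point $\vartheta\in K\cap cl(\Xi)$ belongs to $X_1$ whenever $A(\vartheta)$ meets the relative interior of $\Xi$. In particular, this is so when $A(\vartheta)=\mathbb{R}^2$.

Suppose that $\theta\in\Phi(X_2)\setminus X_2$, and put $L=A(\theta)$. Then $L$ misses the relative interior of $\Xi$, and by Lemma 1 it contains infinitely many points of $X_2\subseteq cl(\Xi)$. Hence $\Xi$ is two-dimensional and $L$ is a supporting line of $cl(\Xi)$. Consequently

$$X_2\cap L=conv\bigl(\Phi(X_1)\cap L\bigr),$$

and $\theta$ is an endpoint of this interval that does not belong to it. So $\theta$ is a limit of points $\theta_i\in\Phi(X_1)$ that are inner points of the interval. For these, $A(\theta_i)\supseteq L$. If $A(\theta_i)=\mathbb{R}^2$, then $\theta_i\in X_1\cap L$. If $A(\theta_i)=L$, then $\theta_i\in cl(X_1\cap L)$ by Lemma 1. Therefore $\theta\in cl(X_1\cap L)$, which gives $\theta\in\Phi(X_1)\subseteq X_2$, a contradiction. $\square$

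*Remark 2:* One round does not always suffice on $\mathbb{R}^3$, as a variant of the curve in [3] shows. Let $\nu$ be the standard Gaussian PM on $\mathbb{R}^2$ plus the image of $e^{-r}r^{-2}dr$, $r>1$, under $r\mapsto(r,\ln r)$. Apply Lemma 3 with $\Xi=(-\infty,1)\times\mathbb{R}$. The point $(1,b)$ lies in $K$ exactly when $b<1$. The space $A(1,b)$ is $\mathbb{R}^2$ for $b<0$ and $\{1\}\times\mathbb{R}$ for $0\le b<1$. Thus $X_1=\Xi\cup\{(1,b):b<0\}$ and $(1,0)\in\Phi(X_1)\setminus X_1$, so $\mathcal S_1$ is not *rI*-closed.

*Remark 3:* By Theorems 1 and 2, the least dimension in which (1) can need uncountably many rounds lies between $4$ and $8$. Its exact value is not determined here.
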